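\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\SAF}{SAF}

\title{Echo times of a port-Hamiltonian system with a switched reflecting interface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two conservation laws on an interval with rigid ends. A perfectly reflecting interface is switched between finitely many positions, the ends included, and we ask at which times the switching can return every state to its initial value. For the same medium on both sides, with constant impedance and round-trip time $T_0$, these times are exactly $(1-1/n)T_0$, $n\geq2$, and the rational multiples of $T_0$ that are at least $T_0$. In the same setting we determine all propagators that switching can produce, and we show that $T_0$ is the minimal time for approximately reaching all rearrangements of every initial wave. An example shows that the arithmetic restriction can disappear when the two media differ.
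\end{abstract}

\section{Introduction}

Transmission lines, acoustic ducts and vibrating strings are standard examples of infinite-dimensional port-Hamiltonian systems \cite{JZ}. In \cite{DM}, this class of models was enlarged to include an interface that separates two media and may move. For each fixed interface position $l$ one obtains an operator $A_l$, and the boundary and interface conditions under which it generates a contraction semigroup $(S_l(s))_{s\geq0}$ are known \cite{Kilian,KMMWa}.

The moving case was taken up by Kilian, Maschke, Mironchenko and Wirth \cite{KMMWb}. They prove that the family $(A_{l(t)})_t$ is Kato-stable if the interface is perfectly reflecting and the two energy densities are diagonal, proportional, and equal at a reference point. Their physical illustrations are two identical fluids and a massless piston. By \cite[Theorem 5.2.2]{Pazy}, Kato-stability amounts to a bound on the products
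\begin{equation}\label{eq:product}
K=S_{l_k}(s_k)\cdots S_{l_1}(s_1),
\end{equation}
where $l_1,\dots,l_k$ are successive positions of the interface.

Such a product is the propagator of a system whose interface stays at $l_1$ for the time $s_1$, then jumps to $l_2$, and so on. The jumps leave the state unchanged. One may think of a lossless line that is short-circuited at a switchable point. The work cited above concerns the size of \eqref{eq:product}. We ask \emph{which operators} have this form and, in particular, for which total times $T=s_1+\dots+s_k$ one can have $K=\Id$. We call these the \emph{echo times}.

To our knowledge this question has not been studied. Work on switched hyperbolic systems, such as \cite{PGW}, mostly concerns stability. Closest in spirit is \cite{DJT}, where a slowly moving potential wall approximately permutes the eigenmodes of a Schr\"odinger operator. For waves, refocusing by a sudden change of the medium is analyzed in \cite{Pinaud}, and minimal times for bilinear control in \cite{BPP}. Circle rotations and rationality conditions appear in the control by additive point sources \cite{AS}. In our problem the interface position is the only input.

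\textbf{Contribution.}
We assume rigid ends and the same medium on both sides of the interface, and we allow the interface to rest at an end. Let $T_0$ be the round-trip time of the interval. For constant impedance, Theorem~\ref{thm:echo} states that $T$ is an echo time if and only if $T/T_0$ belongs to
\begin{equation}\label{eq:E}
\cE=\Big\{\frac12,\frac23,\frac34,\dots\Big\}\cup\big(\Q\cap[1,\infty)\big).
\end{equation}
For variable impedance the condition remains necessary, and it is sufficient up to a compact operator. Thus switching creates no new echo time below $T_0$, a dense set of them above $T_0$, and never an irrational multiple of $T_0$, although all positions and switching times are free real parameters.

The other two theorems also assume constant impedance. Theorem~\ref{thm:group} identifies all products \eqref{eq:product}. They form a group, so the effect of any switching can be undone exactly by further switching. Theorem~\ref{thm:approx} determines the closure of the reachable set for $T\geq T_0$ and shows that this time is sharp. It also shows that for approximate echoes the rationality condition in \eqref{eq:E} disappears, while the gaps below $1$ remain. Section~\ref{sec:counter} shows that the assumption of identical media cannot be dropped.

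Rays between fixed mirrors are commonly described by interval exchanges, see e.g.\ \cite{Eppstein}, and Section~\ref{sec:model} does the same for a switched mirror. We then borrow the Sah--Arnoux--Fathi invariant and the description of its kernel \cite{Vorobets}, the counting argument behind the cost of an equivalence relation \cite{Levitt}, factorizations of cycles along trees \cite{Denes}, and a matching theorem for hypergraphs \cite{Kahn}. The difficulty specific to our problem is that one interface performs only one exchange at a time, and each exchange is available only at prescribed instants.

\textbf{Notation.}
We write $\T=\R/\Z$ and identify it with $[0,1)$ when convenient. Lebesgue measure is denoted by $|\cdot|$, and $R_\alpha(p)=p+\alpha$. Arcs have the form $[p,p+\delta)$ unless stated otherwise. An \emph{interval exchange} is a bijection $g$ of $\T$ that is a translation on each arc of a finite partition. It acts unitarily on $L^2(\T)$ by $U_gw=w\circ g^{-1}$. Convergence of such maps in measure implies strong convergence of the operators. An \emph{involution} is an interval exchange $g$ with $g^2=\id$. In a product, the rightmost factor acts first.

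\section{Port-Hamiltonian Formulation}\label{sec:model}

Let $a<0<b$ and $X=L^2([a,b],\R^2)$. Let $\cQ^\pm\in\mathcal C^1([a,b],\R^{2\times2})$ be diagonal and positive definite. For $l\in[a,b]$, let $\cQ_l$ equal $\cQ^-$ to the left of $l$ and $\cQ^+$ to the right of $l$. With $e=\cQ_lx$, define on each side of $l$
\[
A_lx=P_1\frac{de}{dz},\qquad P_1=\begin{bmatrix}0&-1\\-1&0\end{bmatrix}.
\]
The domain consists of those $x$ for which $e$ is of class $H^1$ on each side and
\begin{equation}\label{eq:bc}
e_2(a)=e_2(l^-)=e_2(l^+)=e_2(b)=0.
\end{equation}
For $l\in(a,b)$ this is the operator of \cite{KMMWb} with interface parameter $r=0$ and boundary matrix
$W_B=\left[\begin{smallmatrix}1&0&0&0\\0&0&0&1\end{smallmatrix}\right]$,
so that assumption (A2) of that paper holds. For $l\in\{a,b\}$ one side is empty, and only the conditions at $a$ and $b$ remain. Each $A_l$ generates a group $S_l$ that is unitary for the energy norm $\|x\|^2=\frac12\int_a^bx^\top\cQ_lx\,dz$.

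\begin{definition}
A \emph{schedule} is a finite list of pairs $(l_j,s_j)\in[a,b]\times(0,\infty)$. Its \emph{duration} is $T=\sum_js_j$, and its \emph{Kato product} is \eqref{eq:product}. It is \emph{interior} if all $l_j$ lie in $(a,b)$. A number $T>0$ is an \emph{echo time} if $\Id$ is a Kato product of duration $T$.
\end{definition}

We use the following assumptions.
\begin{itemize}
\item[(H1)] $\cQ^-=\cQ^+=\operatorname{diag}(q_1,q_2)$.
\item[(H2)] The impedance $Z=\sqrt{q_1/q_2}$ is constant.
\end{itemize}
Assumption (H1) is in force until the end of Section~\ref{sec:reach}. It implies assumption (A1) of \cite{KMMWb}, and for constant coefficients the two are equivalent. Assumption (H2) is used only where stated. It allows a variable wave speed $c=\sqrt{q_1q_2}$.

Put $\theta(z)=\int_a^zd\zeta/c(\zeta)$ and $T_0=2\theta(b)$. \emph{From now on time is scaled so that $T_0=1$.} We set $y_1=Z^{-1/2}e_1$ and $y_2=Z^{1/2}e_2$, and define the \emph{wave profile} $w\in L^2(\T)$ of $x$ by
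\[
w(\pm\theta(z))=\tfrac12\big(y_1(z)\mp y_2(z)\big).
\]
Then $\|x\|^2=\int_\T w^2$, and we identify $x$ with $w$. Let $\beta=\frac12\frac{d}{d\theta}\log Z$, extended to an odd function on $\T$. The equations of motion read $\partial_ty_1=-\partial_\theta y_2+\beta y_2$ and $\partial_ty_2=-\partial_\theta y_1-\beta y_1$, that is,
\begin{equation}\label{eq:w}
\partial_tw=\partial_\theta w+Bw,\qquad (Bw)(\theta)=\beta(\theta)w(-\theta).
\end{equation}
With $\lambda=\theta(l)\in[0,\frac12]$, the conditions \eqref{eq:bc} become periodic boundary conditions on each of the arcs $[-\lambda,\lambda)$ and $[\lambda,1-\lambda)$.

Close each of these arcs to a circle, and let $g_{\lambda,s}$ be the interval exchange that rotates both circles by $-s$. For $\lambda\in\{0,\frac12\}$ it equals $R_{-s}$. The \emph{ray map} of a schedule is
\[
g=g_{\lambda_k,s_k}\cdots g_{\lambda_1,s_1},\qquad\lambda_j=\theta(l_j).
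\]

\begin{lemma}\label{lem:compact}
Let $K$ and $g$ be the Kato product and the ray map of a schedule. Then $K-U_g$ is compact, and $K=U_g$ under (H2). If $g\neq\id$, then $\|K-\Id\|\geq\sqrt2$.
\end{lemma}

\begin{IEEEproof}
It suffices to prove the first two claims for one factor. Let $\phi_s=g_{\lambda,-s}$. Without the bounded operator $B$, equation \eqref{eq:w} is solved by $U(s)w=w\circ\phi_s$. This settles the case (H2), in which $B=0$.

In general, put $V(s)=\int_0^sU(s-t)BU(t)\,dt$. The reflection $\theta\mapsto-\theta$ preserves both circles and reverses their orientation. Hence
\[
(V(s)w)(\theta)=\int_0^s\beta(\phi_{s-t}\theta)\,w\big(\phi_{2t-s}(-\theta)\big)\,dt.
\]
This is an integral operator with bounded kernel, so it is compact. Applying Duhamel's formula twice gives
\[
S_l(s)-U(s)=V(s)+\int_0^sS_l(s-t)BV(t)\,dt.
\]
By dominated convergence, the right-hand side maps weakly null sequences to null sequences. It is therefore compact.

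If $g\neq\id$, some arc $J$ is disjoint from $gJ$. For an orthonormal sequence $(w_n)$ in $L^2(J)$ we have $\|U_gw_n-w_n\|=\sqrt2$ and $(K-U_g)w_n\to0$. This proves the last claim.
\end{IEEEproof}

Next, we pass to a frame that moves with the free waves and put
\[
\cG_T=\{R_Tg\mid g\text{ is a ray map of duration }T\}.
\]
For disjoint arcs $I=[p,p+\delta)$ and $J=[p',p'+\delta)$, the \emph{swap} $(I\ J)$ of \emph{size} $\delta$ exchanges them by translation and fixes all other points. A \emph{slot} for this swap is a time interval $[t,t+\delta)$ with
\begin{equation}\label{eq:slot}
2t\equiv p+p'\pmod 1.
\end{equation}
The slots of a given swap recur with period $\frac12$.

\begin{lemma}\label{lem:swaps}
A map belongs to $\cG_T$ if and only if it is the product, in chronological order, of finitely many swaps with pairwise disjoint slots in $[0,T)$. If the slots cover $[0,T)$, the schedule can be chosen interior.
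\end{lemma}

\begin{IEEEproof}
Let step $j$ of a schedule begin at time $t_j$. Then $R_Tg$ is the chronological product of the maps $R_{t_j+s_j}g_{\lambda_j,s_j}R_{-t_j}$. A step at an end contributes $\id$. We subdivide the other steps so that their lengths satisfy $\delta\leq\min\{2\lambda,1-2\lambda\}$. Then $R_\delta g_{\lambda,\delta}$ is the swap of size $\delta$ with left endpoints $\pm\lambda$. A step beginning at time $t$ thus contributes the swap with left endpoints $t\pm\lambda$, and $[t,t+\delta)$ is a slot for it.

Conversely, \eqref{eq:slot} implies $\{p,p'\}=\{t-\lambda,t+\lambda\}$ for some $\lambda\in(0,\frac12)$. Since $I$ and $J$ are disjoint, $\delta\leq\min\{2\lambda,1-2\lambda\}$. We place the interface at $\lambda$ during this slot, and at an end outside all slots.
\end{IEEEproof}

\section{Echo Times}\label{sec:echo}

By Lemma~\ref{lem:compact}, the question is for which $T$ we have $R_T\in\cG_T$. There are two obstructions.

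The first one is arithmetic. If an interval exchange $f$ translates the intervals $I_j$ of a partition of $[0,1)$ by $\alpha_j\in\R$, its Sah--Arnoux--Fathi invariant is
\[
\SAF(f)=\sum_j|I_j|\otimes\alpha_j\in\R\otimes_\Q\R.
\]
The map $\SAF$ is a group homomorphism, and its kernel is the subgroup generated by the involutions \cite[Lemma 3.3, Theorem 1.1]{Vorobets}. With $u\wedge v=u\otimes v-v\otimes u$, the definition gives $\SAF(R_\alpha)=1\wedge\alpha$. This vanishes if and only if $\alpha\in\Q$.

\begin{lemma}\label{lem:saf}
Every ray map $g$ of duration $T$ satisfies $\SAF(g)=T\wedge1$.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:swaps}, $R_Tg$ is a product of involutions. Hence $1\wedge T+\SAF(g)=0$.
\end{IEEEproof}

So the ray map determines the elapsed time modulo $\Q$, whatever the interface has done. The second obstruction says that long orbits require many swaps. Its proof follows the idea of \cite{Levitt}.

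\begin{lemma}\label{lem:cost}
Suppose that $h_k\in\cG_T$ and $h_k\to R_\alpha$ in measure. Let $n\in\N\cup\{\infty\}$ be the order of $\alpha$ in $\T$. Then $T\geq1-1/n$. In particular, if $\alpha=T\in(0,1)$, then $n$ is finite and $T=1-1/n$.
\end{lemma}

\begin{IEEEproof}
Let $h\in\cG_T$, and let $F$ be a Borel set that meets every orbit of $h$. We first show that
\begin{equation}\label{eq:cost}
1-|F|\leq T.
\end{equation}
Write $h$ as a product of swaps $\sigma_j$ of sizes $\delta_j$ with $\sum_j\delta_j\leq T$. Let $\Delta(p)<\infty$ be the least length of a word in the $\sigma_j$ that maps $p$ into $F$. The Borel sets
\[
E_j=\{p\mid\Delta(\sigma_jp)<\Delta(p)\}
\]
cover $\T\setminus F$. Moreover, $E_j$ and $\sigma_jE_j$ are disjoint subsets of the support of $\sigma_j$ and have equal measure. Thus $|E_j|\leq\delta_j$, and \eqref{eq:cost} follows.

We may assume $n\geq2$. Let $O$ be an open arc with $|O|>1/n$. Every forward orbit of $R_\alpha$ meets $O$, and by compactness it does so within $m$ steps for some $m$. The maps $h_k$ preserve measure and $R_\alpha$ is an isometry, so $h_k^j\to R_\alpha^j$ in measure for every $j$. Consequently, the measure of
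\[
N_k=\{p\mid h_k^jp\notin O\text{ for }0\leq j\leq m\}
\]
tends to zero. Applying \eqref{eq:cost} to $h_k$ and $O\cup N_k$ gives $T\geq1-|O|$ in the limit. Hence $T\geq1-1/n$.

If $\alpha=T<1$, this forces $n<\infty$. Then $T$ is a multiple of $1/n$ in $[1-1/n,1)$, so $T=1-1/n$.
\end{IEEEproof}

To show that there is no further obstruction, we have to factor a rational rotation into swaps with disjoint slots. The usual factorization of each cycle into two reflections does not help, because by \eqref{eq:slot} all swaps of one reflection compete for the same slots. We use other trees of transpositions.

\begin{lemma}\label{lem:tree}
Let $L_1\subset\dots\subset L_{N-1}$ be intervals of integers, where $L_k$ has $k+1$ elements, and let $\tau_k$ transpose the endpoints of $L_k$. Assign distinct times to the $\tau_k$. Suppose that $\tau_k$ comes after $\tau_{k-1}$ if $L_k$ extends $L_{k-1}$ to the right, and before $\tau_{k-1}$ if it extends $L_{k-1}$ to the left. Then the chronological product is the cyclic shift $j\mapsto j+1$ of $L_{N-1}$.
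\end{lemma}

\begin{IEEEproof}
Let $\gamma_k$ be the cyclic shift of $L_k$. We have $\gamma_1=\tau_1$. Furthermore, $\gamma_k=\tau_k\gamma_{k-1}$ for an extension to the right, and $\gamma_k=\gamma_{k-1}\tau_k$ for an extension to the left. This writes $\gamma_{N-1}$ as the product of all $\tau_k$ in a certain order.

If $k<k'$ and $\tau_k,\tau_{k'}$ do not commute, then $L_k$ and $L_{k'}$ share an endpoint. All extensions from $L_k$ to $L_{k'}$ then go in the same direction. So this order and the chronological order agree on every noncommuting pair, and the two products are equal.
\end{IEEEproof}

\begin{theorem}\label{thm:echo}
Let (H1) hold, let $T>0$, and let $\cE$ be given by \eqref{eq:E}. Interface positions range over $[a,b]$.
\begin{itemize}
\item[(i)] If $T/T_0\notin\cE$, then $\|K-\Id\|\geq\sqrt2$ for every Kato product $K$ of duration $T$.
\item[(ii)] If $T/T_0\in\cE$, then there is a Kato product $K$ of duration $T$ such that $K-\Id$ is compact. Under (H2) it satisfies $K=\Id$.
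\end{itemize}
In particular, under (H1) and (H2) the set of echo times is $T_0\cE$.
\end{theorem}

\begin{IEEEproof}
If $\id$ is a ray map of duration $T$, then $T\in\cE$ by Lemmas~\ref{lem:saf} and~\ref{lem:cost}. With Lemma~\ref{lem:compact} this proves (i). For (ii) we must realize the ray map $\id$ for every $T\in\cE$.

For $\lambda=1/(2n)$ the two circles have lengths $1/n$ and $1-1/n$. Hence $g_{\lambda,T}=\id$ for $T=1-1/n$. Schedules can be concatenated, and $T=\frac12$ is available. It therefore remains to show $R_T\in\cG_T$ for
\[
T=1+\frac dN,\qquad 0<2d<N,\qquad\gcd(d,N)=1.
\]

Divide $\T$ into the cells $D_i=[\frac i{2N},\frac{i+1}{2N})$, $i\in\Z/2N\Z$. Divide $[0,T)$ into intervals of the same length, numbered $m=0,\dots,2N+2d-1$. By \eqref{eq:slot}, interval $m$ is a slot for $(D_i\ D_{i'})$ if and only if
\begin{equation}\label{eq:gridslot}
2m\equiv i+i'\pmod{2N}.
\end{equation}
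The rotation $R_T$ maps $D_i$ to $D_{i+2d}$. It has two cycles of length $N$, formed by the even and by the odd cells.

\emph{Step 1: The times.}
Let $\rho_i\in\{0,\dots,N-1\}$ be the remainder of $2di$ modulo $N$. For $i\geq0$ put
\begin{align*}
m_{4i}&=\rho_i,& m_{4i+1}&=\rho_i+d,\\
m_{4i+2}&=N+\rho_{i+1},& m_{4i+3}&=N+\rho_{i+1}+d.
\end{align*}
With $v_n=n-2\lfloor n/4\rfloor$ we have
\begin{equation}\label{eq:mn}
0\leq m_n<2N+d,\qquad m_n\equiv dv_n\pmod N.
\end{equation}
Since $2d<N$, we have $N+\rho_{i+1}\geq\rho_i+2d$. Also $m_{4i}<N\leq m_{4i-1}$ for $i\geq1$. Hence, for $n\geq1$,
\begin{equation}\label{eq:order}
m_n<m_{n-1}\text{ if }4\mid n,\qquad m_n>m_{n-1}\text{ otherwise.}
\end{equation}

The numbers $m_1,\dots,m_{2N-2}$ are distinct. Indeed, in this range $1\leq v_n\leq(n+3)/2$, so $1\leq v_n\leq N$. By \eqref{eq:mn}, $m_n=m_{n'}$ therefore implies $v_n=v_{n'}$. For $n<n'$ this means $(n,n')=(4i+2,4i+4)$ or $(n,n')=(4i+3,4i+5)$. In both cases $m_n-m_{n'}=N$, a contradiction.

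\emph{Step 2: The swaps.}
Let $o_0=0$ and $o_1=N+d(N-1)$. The number $o_1$ is odd, because $d$ is odd whenever $N$ is even. Fix $\nu\in\{0,1\}$, and let an integer $j$ stand for the cell with index $o_\nu+2dj$. This identifies $\Z/N\Z$ with the cells of parity $\nu$, and $R_T$ becomes $j\mapsto j+1$.

For $k=1,\dots,N-1$ put
\[
n=k+\nu(N-1),\qquad L_k=\big\{-\lfloor n/4\rfloor,\dots,k-\lfloor n/4\rfloor\big\}.
\]
During time interval $m_n$ we swap the two cells given by the endpoints of $L_k$. They are distinct since $0<k<N$. The sum of their indices is
\[
2o_\nu+2d\big(k-2\lfloor n/4\rfloor\big)\equiv2dv_n\equiv2m_n\pmod{2N},
\]
so \eqref{eq:gridslot} holds.

For $k\geq2$, the interval $L_k$ extends $L_{k-1}$ to the left if $4\mid n$, and to the right otherwise. By \eqref{eq:order} and Lemma~\ref{lem:tree}, the chronological product of these swaps equals $R_T$ on the cells of parity $\nu$. The two values of $\nu$ use disjoint sets of cells, and by Step~1 all slots are disjoint and lie in $[0,T)$. Lemma~\ref{lem:swaps} gives $R_T\in\cG_T$.
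\end{IEEEproof}

\begin{example}
Let (H2) hold. A stationary interior interface gives an echo only if $T$ is a multiple of both $2\lambda$ and $1-2\lambda$. This means $T=mn/(m+n)$ with $m,n\in\N$, and $T=7/5$ is not of this form. For $N=5$ and $d=2$, the proof yields the steps $(10\lambda_j,10s_j)$ given by
\[
(0,2),\ (2,3),\ (0,1),\ (3,1),\ (0,1),\ (1,4),\ (0,2).
\]
Following the ten cells through these steps confirms that each returns to its place.
\end{example}

\section{Reachable Operators and States}\label{sec:reach}

We now show that Lemma~\ref{lem:saf} is the only restriction on ray maps once enough time is available, and that the ends are then not needed.

\begin{lemma}\label{lem:involution}
There is an absolute constant $C\in\N$ such that every involution is the ray map of an interior schedule of duration $C$.
\end{lemma}

\begin{IEEEproof}
For integer $T$ we have $R_T=\id$. By Lemma~\ref{lem:swaps}, we need a factorization into swaps whose slots partition $[0,C)$.

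Divide $\T$ into the ten cells $D_i=[\frac i{10},\frac{i+1}{10})$. An involution is a product of swaps $(I_j\ J_j)$ with disjoint supports. Take $k\in\N$ large and $\delta=1/(1000k)$. After subdivision, each of these arcs lies in one cell and has length in $[\delta,2\delta]$. There are then at most $500k$ swaps. We sort them into at most $600$ groups of at most $k$ swaps, such that within a group all $I_j$ lie in one cell and all $J_j$ lie in one cell.

Fix a group and a further cell $D$. We will choose disjoint arcs $Y_j\subset D$ with $|Y_j|=|I_j|$. Denote the first and second half of an arc by one and two primes, and put
\[
\sigma=\prod_j(I_j'\ Y_j''),\qquad\tilde\sigma=\prod_j(I_j''\ Y_j').
\]
By \eqref{eq:slot}, the $j$th factors of $\sigma$ and $\tilde\sigma$ have the same slots. We require that the factors of $\sigma$ have pairwise disjoint slots in $[0,\frac12)$, and that the same holds with $J_j$ in place of $I_j$.

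The $Y_j$ can be chosen one after another. Under $t\mapsto2t$, each of the slots becomes an arc of length at most $2\delta$ that moves with $Y_j$. Each earlier arc thus excludes left endpoints of $Y_j$ of measure at most $3\cdot4\delta$. Keeping $Y_j$ in $D$ and its two slots in $[0,\frac12)$ excludes at most $3\cdot2\delta$ more. The total is at most $12k\delta<|D|$, so a choice is possible.

Next we fill the unused part of $[0,\frac12)$. It is a finite disjoint union of intervals $[t,t')$, each contained in some $[\frac m{10},\frac{m+1}{10})$. One of the four disjoint pairs $\{D_{m-i},D_{m+i}\}$, $1\leq i\leq4$, avoids the at most three cells used so far. The interval $[t,t')$ is a slot for the swap of the two arcs $[t,t')\pm\frac i{10}$. Let $\varphi$ be the chronological product of these swaps. It commutes with the factors of $\sigma$ and $\tilde\sigma$. It moves each point by a multiple of $\frac1{10}$, so $\varphi^n=\id$ for $n=10!$.

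Both $\sigma\varphi$ and $\tilde\sigma\varphi$ have factorizations that fill $[0,\frac12)$. Since slots recur with period $\frac12$, the map
\[
\chi_I:=(\tilde\sigma\varphi)^{n-1}\sigma\varphi=\tilde\sigma\sigma
\]
has one that fills $[0,\frac n2)$. So does the map $\chi_J$ defined with $J_j$ in place of $I_j$. Finally, $\chi_I\chi_J\chi_I=\prod_j(I_j\ J_j)$.

Treating the groups in turn takes an integer time of at most $C=900n$. Any remaining time is filled with $g_{1/4,1}=\id$.
\end{IEEEproof}

\begin{theorem}\label{thm:group}
Let (H1) and (H2) hold. The Kato products are exactly the operators $U_g$, where $g$ is an interval exchange such that
\begin{equation}\label{eq:clock}
\SAF(g)=(T/T_0)\wedge1
\end{equation}
for some $T>0$. They form a group. For a given $g$, every possible duration satisfies \eqref{eq:clock}, and every sufficiently large solution $T$ of \eqref{eq:clock} is the duration of an interior schedule with ray map $g$.
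\end{theorem}

\begin{IEEEproof}
Necessity follows from Lemmas~\ref{lem:compact} and~\ref{lem:saf}. Conversely, fix one solution $T_1>0$ of \eqref{eq:clock}. Every other solution $T$ satisfies $T-T_1\in\Q$. With $\gamma_s=g_{1/4,s}$, we write
\[
g=(g\gamma_{-T_1})\,\gamma_{T_1-T}\,\gamma_T.
\]
By Lemma~\ref{lem:saf}, the first factor lies in the kernel of $\SAF$. It is therefore a product of $k$ involutions, where $k$ does not depend on $T$. The second factor permutes finitely many arcs of equal length, so it is a product of two involutions. The third factor equals $\gamma_{T-(k+2)C}$. For $T>(k+2)C$, Lemma~\ref{lem:involution} now gives an interior schedule of duration $T$ with ray map $g$.

Finally, $\SAF(g^{-1})=(m-T_1)\wedge1$ for any integer $m>T_1$. So the Kato products are closed under inversion.
\end{IEEEproof}

For $g=\id$ we may take $T_1=1$ and $k=0$. This gives the following supplement to Theorem~\ref{thm:echo}.

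\begin{corollary}\label{cor:interior}
Let (H1) and (H2) hold. Every echo time $T$ with $T\leq T_0$ or $T>2CT_0$ is attained by an interior schedule.
\end{corollary}

For approximate reachability we can find the optimal time. We use the Frankl--R\"odl--Pippenger theorem in the following form.

\begin{lemma}[{\cite{Kahn}}]\label{lem:kahn}
For every $m\in\N$ and $\eta>0$ there is $\gamma>0$ with the following property. Suppose that the edges of a finite $m$-uniform hypergraph carry nonnegative weights with sum $W$. Suppose that the edges through any vertex have total weight at most $1$, and those through any two distinct vertices at most $\gamma$. Then there are at least $(1-\eta)W$ pairwise disjoint edges.
\end{lemma}

A \emph{block permutation} is an interval exchange that, for some $L\in\N$, permutes the blocks $[\frac iL,\frac{i+1}L)$ by translations.

\begin{lemma}\label{lem:blocks}
Every block permutation $\pi$ is a limit in measure of elements of $\cG_1$.
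\end{lemma}

\begin{IEEEproof}
The blocks can be refined at will. It thus suffices to find $h\in\cG_1$ such that $h(p)$ and $\pi(p)$ lie in the same block, except on a set of arbitrarily small measure.

Fix $n\geq2$ with $\pi^n=\id$, and let $M=Lk$ with $k$ large. Divide $\T$ into $2M$ equal cells and the time interval $[0,1)$ into $2M$ equal slots, both numbered from $0$. Let $\varepsilon\in\{0,1\}$. By \eqref{eq:slot}, distinct cells $2u+\varepsilon$ and $2u'+\varepsilon$ can be swapped in slot $m$ if $m\equiv u+u'+\varepsilon\pmod M$. This congruence has one \emph{early} solution $m<M$ and one \emph{late} solution $m\geq M$.

Choose $\varepsilon$ and two blocks $G,G'$ independently and uniformly at random. For $j\in\Z/n\Z$, choose cells $P_j=2u_j+\varepsilon$ in $\pi^jG$ and $P_j'=2u_j'+\varepsilon$ in $\pi^{-j}G'$, again independently and uniformly. The resulting \emph{configuration} has $4n$ items: these $2n$ cells, the early slots of the pairs $(P_j,P_j')$, and the late slots of the pairs $(P_j',P_{j+1})$. We call it \emph{proper} if its items are distinct. The $2n$ swaps of a proper configuration map $P_j$ to $P_{j+1}$ and $P_j'$ to $P_{j-1}'$. So they send each of its cells into the block prescribed by $\pi$.

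Each cell item is uniformly distributed on $2M$ values, and each slot item on $M$ values. A given cell or slot therefore occurs with probability at most $n/M$. Given $\varepsilon,G,G'$, the items are in one-to-one correspondence with the values of
\[
u_j,\quad u_j',\quad u_j+u_j',\quad u_j'+u_{j+1}\pmod M.
\]
The $2n$ variables are independent, and each is uniform on $k$ residues. Of any two of these expressions, one contains a variable that the other does not. Hence two items coincide with probability at most $1/k$, and they take prescribed values with probability at most $1/k^2$.

Consider the hypergraph whose vertices are the cells and the slots, and whose edges are the item sets of proper configurations. Give each edge $M/n$ times its probability as weight. The weight through a vertex is at most $1$, the weight through two vertices is $O(1/k)$, and the total weight is $(1-O(1/k))M/n$. By Lemma~\ref{lem:kahn}, there are $(1-o(1))M/n$ pairwise disjoint proper configurations as $k\to\infty$. They cover $(1-o(1))2M$ cells. Performing all their swaps gives the required $h$.
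\end{IEEEproof}

We call a state a \emph{rearrangement} of $x_0$ if its wave profile has the same distribution on $\T$ as that of $x_0$.

\begin{theorem}\label{thm:approx}
Let (H1) and (H2) hold. For $T>0$ let $\mathcal K_T$ be the set of Kato products of duration $T$.
\begin{itemize}
\item[(i)] If $T\geq T_0$, then for every $x_0\in X$ the closure of $\mathcal K_Tx_0$ is the set of all rearrangements of $x_0$.
\item[(ii)] There is $x_0\in X$ for which this fails for every $T<T_0$.
\item[(iii)] The identity lies in the strong closure of $\mathcal K_T$ if and only if
$T/T_0\in\{\frac12,\frac23,\frac34,\dots\}\cup[1,\infty)$.
\end{itemize}
The same holds if only interior schedules are admitted.
\end{theorem}

\begin{IEEEproof}
We have $g_{\lambda,s}\to R_{-s}$ in measure as $\lambda\to0$. So the products of interior schedules are strongly dense in $\mathcal K_T$, and the last claim follows from the others.

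(i) Kato products and $L^2$-limits preserve the distribution, which gives one inclusion. For the other, note that $\cG_1\subset\cG_T$. By Lemma~\ref{lem:blocks}, the strong closure of $\mathcal K_T$ contains $U_{R_{-T}}U_\pi$ for every block permutation $\pi$.

Let $w_1$ be a rearrangement of $w_0$ and let $\eta>0$. Approximate $w_0$ and $U_{R_T}w_1$ within $\eta$ by functions $f_0$ and $f_1$ that are constant on the same blocks. Choose $\pi$ so that $U_\pi f_0$ and $f_1$ are ordered alike. Monotone rearrangement $f\mapsto f^*$ is a contraction on $L^2$, so
\[
\|U_\pi f_0-f_1\|=\|f_0^*-f_1^*\|\leq2\eta.
\]
Hence $\|U_{R_{-T}}U_\pi w_0-w_1\|\leq4\eta$.

(ii) Let $w_0(p)=p$ on $[0,1)$. Suppose that $U_{g_k}w_0\to U_{R_{\alpha-T}}w_0$ for ray maps $g_k$ of duration $T$. Then $g_k^{-1}\to R_{T-\alpha}$ in measure. As the $g_k$ preserve measure, $R_Tg_k\to R_\alpha$ in measure. For irrational $\alpha$ and $T<1$ this contradicts Lemma~\ref{lem:cost}.

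(iii) For $T<1$, the argument in (ii) with $\alpha=T$ gives $T=1-1/n$. These values are echo times by Theorem~\ref{thm:echo}. For $T\geq1$, we let $\pi$ in (i) run through rational rotations converging to $R_T$.
\end{IEEEproof}

\section{A Counterexample}\label{sec:counter}

Assumption (H1) cannot be weakened to assumption (A1) of \cite{KMMWb}, which requires $\cQ^+$ and $\cQ^-$ to be proportional and to agree at $z=0$. An arbitrarily small difference between the media can remove the arithmetic restriction, even if the interface only visits the ends.

\begin{example}
Let $[a,b]=[-\frac\pi2,\frac\pi2]$, $0<\kappa<1$, and
\[
\cQ^-(z)=\operatorname{diag}(1,1),\qquad\cQ^+(z)=(1-\kappa\sin z)\,\cQ^-(z).
\]
We claim that every sufficiently large $T$ is an echo time.

Put $\vartheta=z+\frac\pi2$ and $u(\pm\vartheta)=x_1(z)\pm x_2(z)$. For $l=a$ the system becomes
\[
\partial_tu+\partial_\vartheta\big((1+\kappa\cos\vartheta)u\big)=0\quad\text{on }\R/2\pi\Z.
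\]
For $l=b$ the same equation holds with $\kappa=0$. Thus $S_a$ and $S_b$ transport the density $u$ along two flows. In the variable $\xi=\tan(\vartheta/2)$, these flows are the M\"obius transformations given by $e^{sM_\kappa}$ and $e^{tM_0}$, where
\[
M_\kappa=\frac12\begin{bmatrix}0&1+\kappa\\-(1-\kappa)&0\end{bmatrix}.
\]
Let $\omega=\sqrt{1-\kappa^2}$, $s=2\varphi/\omega$ and $t=2\psi$, with $\varphi,\psi\in(0,\frac\pi2)$. Then
\[
\operatorname{tr}\big(e^{sM_\kappa}e^{tM_0}\big)=2\cos\varphi\cos\psi-\frac2\omega\sin\varphi\sin\psi.
\]
If $\tan\varphi\tan\psi=\omega$, the trace vanishes. The square of the matrix is then scalar, so $(S_a(s)S_b(t))^2=\Id$.

Along this curve the duration $4\varphi/\omega+4\psi$ is continuous, with limits $2\pi$ and $2\pi/\omega$ at the two ends. So every $T\in(2\pi,2\pi/\omega)$ is an echo time. Sums of echo times are echo times, and the claim follows.
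\end{example}

\section{Conclusions}

For a reflecting interface between identical media with constant impedance and rigid ends, we have identified the products whose norms are controlled by Kato-stability. They form a group of interval exchange operators, and each of them records the elapsed time modulo $\Q T_0$. Echoes occur along a discrete sequence below $T_0$ and at all rational multiples of $T_0$ from there on. The time $T_0$ is also the threshold for approximate reachability of all rearrangements.

The schedules built in Theorem~\ref{thm:echo} let the interface rest at an end. We do not know whether this can always be avoided in the bounded range of times not covered by Corollary~\ref{cor:interior}. It would also be of interest to determine the echo times for two different media and for other lossless boundary conditions. All our results concern piecewise constant interface positions. They do not address the generation problem for continuous motions posed in \cite{KMMWb}.

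\begin{thebibliography}{99}

\bibitem{JZ} B.~Jacob and H.~J. Zwart, \emph{Linear Port-Hamiltonian Systems on Infinite-dimensional Spaces}. Birkh\"auser, Basel, 2012.

\bibitem{DM} M.~Diagne and B.~Maschke, ``Port Hamiltonian formulation of a system of two conservation laws with a moving interface,'' \emph{Eur. J. Control}, vol.~19, no.~6, pp. 495--504, 2013.

\bibitem{Kilian} A.~Kilian, ``Infinite-dimensional port-Hamiltonian systems with a moving interface,'' Master's thesis, University of Passau, 2022, arXiv:2301.07344.

\bibitem{KMMWa} A.~Kilian, B.~Maschke, A.~Mironchenko, and F.~Wirth, ``Infinite-dimensional port-Hamiltonian systems with a stationary interface,'' 2023, arXiv:2301.08967.

\bibitem{KMMWb} A.~Kilian, B.~Maschke, A.~Mironchenko, and F.~Wirth, ``A case study of port-Hamiltonian systems with a moving interface,'' \emph{IEEE Control Syst. Lett.}, vol.~7, pp. 1572--1577, 2023.

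\bibitem{Pazy} A.~Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, New York, 1983.

\bibitem{PGW} C.~Prieur, A.~Girard, and E.~Witrant, ``Stability of switched linear hyperbolic systems by Lyapunov techniques (full version),'' 2013, arXiv:1307.4973.

\bibitem{DJT} A.~Duca, R.~Joly, and D.~Turaev, ``Permuting quantum eigenmodes by a quasi-adiabatic motion of a potential wall,'' \emph{J. Math. Phys.}, vol.~61, 101511, 2020.

\bibitem{Pinaud} O.~Pinaud, ``Instantaneous time mirrors and wave equations with time-singular coefficients,'' 2020, arXiv:2011.04805.

\bibitem{BPP} K.~Beauchard, T.~Perrin, and E.~Pozzoli, ``Approximate controllability of a bilinear wave equation and minimum time,'' 2026, arXiv:2601.19544.

\bibitem{AS} K.~Ammari and M.~Sini, ``Controlability of the 1D wave equation by point sources: outgoing states, circle rotations and small divisors,'' 2026, arXiv:2611.33568.

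\bibitem{Eppstein} D.~Eppstein, ``Reflections in an octagonal mirror maze,'' 2022, arXiv:2206.11413.

\bibitem{Vorobets} Y.~Vorobets, ``On the commutator group of the group of interval exchange transformations,'' \emph{Proc. Steklov Inst. Math.}, vol.~297, pp. 285--296, 2017. Statements are numbered as in arXiv:1109.1352.

\bibitem{Levitt} G.~Levitt, ``On the cost of generating an equivalence relation,'' \emph{Ergodic Theory Dynam. Systems}, vol.~15, pp. 1173--1181, 1995.

\bibitem{Denes} J.~D\'enes, ``The representation of a permutation as the product of a minimal number of transpositions, and its connection with the theory of graphs,'' \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, vol.~4, pp. 63--70, 1959.

\bibitem{Kahn} J.~Kahn, ``A linear programming perspective on the Frankl--R\"odl--Pippenger theorem,'' \emph{Random Structures Algorithms}, vol.~8, pp. 149--157, 1996.

\end{thebibliography}

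\end{document}
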